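# A short proof of the gradient properties of three NCP-functions based on the generalized Fischer-Burmeister function

Claude

*Autonomous unpublished manuscript*

**Abstract** J.-S. Chen (2007) considered four penalized versions $\psi_1,\dots,\psi_4$ of the squared generalized Fischer-Burmeister function. His main result says that each is a continuously differentiable NCP-function whose two partial derivatives have a nonnegative product and vanish only at its zeros. We give one short proof for $\psi_1,\psi_3,\psi_4$, valid for every real $p>1$ and every penalty parameter $\alpha>0$. It uses only the triangle inequality and elementary calculus, and shows that both partial derivatives have the sign of $\min\{a,b\}$. For $\psi_2$ we show that every part of the result is false. For the three valid functions, we also recover Chen's results on stationary points with a $P_0$ Jacobian and on bounded level sets under his Condition A.

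**Key words.** NCP-function, generalized Fischer-Burmeister function, merit function, stationary point, bounded level sets.

## 1 Introduction

Given a continuously differentiable map $F:\mathbb{R}^n\to\mathbb{R}^n$, the nonlinear complementarity problem (NCP) asks for $x\in\mathbb{R}^n$ with

$$x\ge 0,\qquad F(x)\ge 0,\qquad \langle x,F(x)\rangle=0. \tag{1}$$

Equivalently, every pair $(x_i,F_i(x))$ must lie in

$$N:=\{(a,b)\mid a\ge0,\ b\ge0,\ ab=0\}.$$

A real function on $\mathbb{R}^2$ whose zero set is $N$ is an *NCP-function*. A nonnegative NCP-function $\psi$ turns (1) into the search for a zero of the *merit function*

$$\Psi(x):=\sum_{i=1}^n\psi(x_i,F_i(x)). \tag{2}$$

Many such functions are built from the generalized Fischer-Burmeister function

$$\phi_p(a,b):=\|(a,b)\|_p-(a+b),$$

studied by Chen and Pan [5]. To obtain bounded level sets for monotone problems, Chen [2] added penalty terms. With $\alpha>0$ and $t_+:=\max\{t,0\}$, he defined

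$$
\begin{aligned}
\phi_1&:=\phi_p-\alpha a_+b_+, &\qquad \phi_2&:=\phi_p-\alpha(ab)_+,\\
\phi_3&:=\sqrt{\phi_p^2+\alpha(a_+b_+)^2}, & \phi_4&:=\sqrt{\phi_p^2+\alpha[(ab)_+]^2},
\end{aligned}
\tag{3}
$$

and $\psi_i:=\frac12\phi_i^2$. The main result of that paper, [2, Prop. 3.3], concerns the zeros, the smoothness and the partial derivatives of the $\psi_i$ for integers $p\ge2$. Its proof imports properties of $\phi_p$ from [5] and computes the Clarke generalized gradient of each $\phi_i$. It then treats the four functions separately, by the signs of $a$ and $b$ and the parity of $p$.

The closest earlier work for $p=2$ is that of Chen, Chen and Kanzow [1] on $\phi_1$, and of Sun and Qi [10] on several related functions. Adding a penalty in $ab$ to a squared NCP-function appears in [9, 12]. For real $p>1$, the function $\psi_p:=\frac12\phi_p^2$ is treated in [5], and penalized versions of it in [3, 4]. The proofs known to us work from explicit gradient formulas for the particular function at hand.

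In this paper we compare everything with the single quantity $\min\{a,b\}$. We prove that

$$\operatorname{sgn}\nabla_a\psi(a,b)=\operatorname{sgn}\nabla_b\psi(a,b)=\operatorname{sgn}\min\{a,b\} \tag{4}$$

for $\psi\in\{\psi_1,\psi_3,\psi_4\}$ and all real $p>1$. This rule is stronger than the sign assertions of [2] but easier to prove. It survives the addition of any term whose partial derivatives are zero or have that same sign, so no product of derivatives has to be expanded. One argument covers all three functions, without generalized gradients, parity cases or quoted properties of $\phi_p$.

The omission of $\psi_2$ is necessary. Chen excludes it from his result on stationary points but includes it in [2, Prop. 3.3]. We show that all four parts of that proposition fail for $\psi_2$, for every $p>1$ and $\alpha>0$.

Two ideas in the proof come from earlier work. First, $|\phi_p|$ is comparable to $|\min\{a,b\}|$. This is due to Tseng [11] for $p=2$ and to Chen, Gao and Pan [3] for general $p$, and we rederive it from one triangle inequality. Second, squaring removes nonsmoothness located on the zero set, as in Facchinei and Soares [7].

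Sec. 2 fixes notation. Sec. 3 contains the main proof, the counterexamples for $\psi_2$ and the application to stationary points. Sec. 4 treats level sets.

## 2 Preliminaries

From now on, $p>1$ and $\alpha>0$ are arbitrary real numbers. We write $\|\cdot\|$ for the Euclidean norm, $\nabla_a,\nabla_b$ for partial derivatives, and $\nabla F(x)$ for the transposed Jacobian. We set $\operatorname{sgn}0=0$ and

$$m=m(a,b):=\min\{a,b\}.$$

Thus $N=\{m=0\}$, and the complement of $N$ is the union of the open sets $\{m>0\}$ and $\{m<0\}$. Since $m$ is 1-Lipschitz,

$$|m(z)|\le\|z-z_0\|\qquad\text{for all } z\in\mathbb{R}^2,\ z_0\in N. \tag{5}$$

A square matrix is a *$P_0$-matrix* if it has no negative principal minor. The map $F$ is *monotone* if $\langle x-y,F(x)-F(y)\rangle\ge0$ for all $x,y$. A point $\hat x$ is *strictly feasible* if all components of $\hat x$ and $F(\hat x)$ are positive.

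## 3 Properties of $\phi$ and $\psi$

We need two facts about $\phi_p$.

**Lemma 3.1**

**(a)** *On $\mathbb{R}^2$ we have $|\phi_p+2m|\le 2^{1/p}|m|$. Consequently, $-\phi_p$ has the sign of $m$, and*

$$(2-2^{1/p})|m|\le|\phi_p|\le(2+2^{1/p})|m|.$$

**(b)** *Outside $N$, the function $\phi_p$ is continuously differentiable and both of its partial derivatives lie in $[-2,0)$.*

**Proof.** (a) The vector $(a-m,b-m)$ is nonnegative and has a zero entry, so its $p$-norm is $a+b-2m$. Therefore

$$|\phi_p+2m|=\Big|\,\|(a,b)\|_p-\|(a-m,b-m)\|_p\Big|\le\|(m,m)\|_p=2^{1/p}|m|.$$

The consequences follow because $2^{1/p}<2$.

(b) Since $p>1$, the $p$-norm is continuously differentiable away from the origin, and

$$\nabla_a\phi_p=\operatorname{sgn}(a)\left(\frac{|a|}{\|(a,b)\|_p}\right)^{p-1}-1. \tag{6}$$

The first term lies in $[-1,1]$. It equals $1$ only if $a>0$ and $b=0$, and such points belong to $N$. The claim for $\nabla_b\phi_p$ follows by symmetry. $\square$

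The next proposition is the main result. Parts (a)–(d) are those of [2, Prop. 3.3].

**Proposition 3.1** *Let $p>1$, $\alpha>0$ and $\psi\in\{\psi_1,\psi_3,\psi_4\}$. Then*

**(a)** *$\psi(a,b)=0$ if and only if $(a,b)\in N$.*

**(b)** *$\psi$ is continuously differentiable on $\mathbb{R}^2$.*

**(c)** *$\nabla_a\psi\cdot\nabla_b\psi\ge0$ on $\mathbb{R}^2$.*

**(d)** *At every point, $\psi=0\iff\nabla\psi=0\iff\nabla_a\psi=0\iff\nabla_b\psi=0$.*

*Moreover, the sign rule (4) holds on $\mathbb{R}^2$.*

**Proof.** All three functions have the form

$$\psi=\tfrac12f^2+\tfrac{\beta}{2}w^2,\qquad f:=-\phi_p+\lambda a_+b_+. \tag{7}$$

Here $(\lambda,\beta)=(\alpha,0)$ for $\psi_1$ and $(\lambda,\beta)=(0,\alpha)$ for $\psi_3,\psi_4$. We take $w=(ab)_+$ for $\psi_4$ and $w=a_+b_+$ otherwise.

*The first term.* The product $a_+b_+$ equals $ab=m\max\{a,b\}$ where $m>0$, and equals $0$ elsewhere. So by Lemma 3.1(a), $f$ has the sign of $m$, and $f=O(|m|)$ on bounded sets. By Lemma 3.1(b), $f$ is continuously differentiable outside $N$, with partial derivatives that are positive and bounded on bounded sets. Hence, outside $N$, both entries of

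$$\nabla(\tfrac12f^2)=f\,\nabla f$$

have the sign of $m$, and they are $O(|m|)$ on bounded sets.

Now let $z_0\in N$. By (5), $\frac12f(z)^2=O(\|z-z_0\|^2)$ as $z\to z_0$, so $\frac12f^2$ is differentiable at $z_0$ with gradient zero. The $O(|m|)$ bound shows that the gradient is continuous at $z_0$. Thus $\frac12f^2$ satisfies (a), (b) and (4).

*The second term.* The function $t\mapsto\frac12t_+^2$ has the continuous derivative $t_+$. So for either choice of $w$, the function $\frac12w^2$ is continuously differentiable on $\mathbb{R}^2$, with

$$\nabla(\tfrac12w^2)=(wb,\ wa).$$

If $w\ne0$, then $w>0$ and $ab>0$, so $a$, $b$ and $m$ have the same nonzero sign. Hence $w$ vanishes on $N$, and each entry of this gradient is zero or has the sign of $m$.

Adding the two terms gives (a), (b) and (4) for $\psi$. Parts (c) and (d) follow at once from (4) and (a). $\square$

We turn to $\psi_2$. On the open set $\{\max\{a,b\}>0\}$ it coincides with $\psi_1$, so (a)–(d) hold there. They do not hold on the whole plane.

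**Proposition 3.2** *For every $p>1$ and $\alpha>0$, each of the statements (a)–(d) of Prop. 3.1 is false for $\psi_2$.*

**Proof.** Put $c:=2+2^{1/p}$. The function $\phi_2$ is smooth in the open third quadrant, and

$$\phi_2(-t,-t)=t(c-\alpha t)\qquad(t>0). \tag{8}$$

(a) By (8), $\psi_2$ vanishes at $(-c/\alpha,-c/\alpha)\notin N$.

(b) As $b\to0$, we have $\phi_2(-1,b)=2-b-\alpha(-b)_+ +o(|b|)$. So at $b=0$ the function $\psi_2(-1,\cdot)$ has right derivative $-2$ and left derivative $2\alpha-2$.

(c) At $(-3/\alpha,-1/\alpha)$ we have $\phi_2=(\|(3,1)\|_p+1)/\alpha>0$. By (6) and its symmetric version,

$$\nabla_a\phi_2=\nabla_a\phi_p+1<0,\qquad \nabla_b\phi_2=\nabla_b\phi_p+3>0.$$

Hence $\nabla_a\psi_2\cdot\nabla_b\psi_2<0$ at this point.

(d) At $t=c/(2\alpha)$, the function (8) is positive and has derivative zero. The two partial derivatives of $\phi_2$ at $(-t,-t)$ are equal by symmetry, so both vanish. Thus $\nabla\psi_2=0$ and $\psi_2>0$ there. $\square$

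The sign rule gives [2, Prop. 3.4] by the standard argument of [6, 7].

**Proposition 3.3** *Let $\Psi$ be given by (2) with $\psi\in\{\psi_1,\psi_3,\psi_4\}$. If $\nabla\Psi(x^*)=0$ and $\nabla F(x^*)$ is a $P_0$-matrix, then $x^*$ solves (1).*

**Proof.** Let $M:=\nabla F(x^*)$, and let $(u_i,v_i)$ be the gradient of $\psi$ at $(x_i^*,F_i(x^*))$. By (4), $u=Dv$ for a diagonal matrix $D$ with positive diagonal entries $d_i$. Hence

$$0=\nabla\Psi(x^*)=u+Mv=(D+M)v.$$

Expanding in principal minors, with the empty minor equal to $1$, gives

$$\det(D+M)=\sum_{I\subseteq\{1,\dots,n\}}\det(M_{II})\prod_{i\notin I}d_i\ \ge\ \det D>0.$$

So $v=0$, and (4) yields $\min\{x_i^*,F_i(x^*)\}=0$ for every $i$. $\square$

## 4 Bounded level sets

The representation (7) also controls the sets $\mathcal L(\gamma):=\{x\mid\Psi(x)\le\gamma\}$. The following hypothesis comes from [1] and is the one used in [2, Prop. 4.1].

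**Condition A** Whenever $\|x^k\|\to\infty$ and all components of $x^k$ and $F(x^k)$ are bounded below, we have $\max_i\,(x_i^k)_+(F_i(x^k))_+\to\infty$.

**Proposition 4.1** *Let $\Psi$ be given by (2) with $\psi\in\{\psi_1,\psi_3,\psi_4\}$. Suppose that $F$ satisfies Condition A, or that $F$ is monotone and has a strictly feasible point. Then $\mathcal L(\gamma)$ is bounded for every $\gamma\ge0$.*

**Proof.** The two summands of $f$ in (7) never have opposite signs, and $w\ge a_+b_+$. So Lemma 3.1(a) gives

$$2\psi(a,b)\ge(2-2^{1/p})^2m^2+\min\{\alpha,\alpha^2\}(a_+b_+)^2.$$

Hence there is $C>0$ such that, for all $x\in\mathcal L(\gamma)$ and all $i$,

$$x_i\ge-C,\qquad F_i(x)\ge-C,\qquad (x_i)_+(F_i(x))_+\le C. \tag{9}$$

Under Condition A, no sequence with $\|x^k\|\to\infty$ satisfies (9), so $\mathcal L(\gamma)$ is bounded.

If $F$ is monotone and $\hat x$ is strictly feasible, then

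$$\langle x,F(\hat x)\rangle\le\langle x,F(x)\rangle-\langle\hat x,F(x)\rangle+\langle\hat x,F(\hat x)\rangle.$$

By (9), $x_iF_i(x)\le\max\{C,C^2\}$ and $-\hat x_iF_i(x)\le C\hat x_i$. So the right-hand side is bounded above on $\mathcal L(\gamma)$. Since $F_i(\hat x)>0$ and $x_i\ge-C$ for every $i$, the set is bounded. $\square$

This result also fails for $\psi_2$, although [2, Prop. 4.1] includes that function. Take $n=1$, $t=2/\alpha$ and $F(x)=x_+^2-t$. This map is continuously differentiable and monotone, has a strictly feasible point, and satisfies Condition A. For every $s>0$,

$$\phi_2(-s,F(-s))=\|(s,t)\|_p-s+t\in[t,2t].$$

Thus $\mathcal L(2t^2)$ contains the whole negative half-line.

## 5 Final Remarks

We have proved [2, Prop. 3.3] for $\psi_1,\psi_3,\psi_4$, with the integer $p\ge2$ replaced by any real $p>1$, and disproved it for $\psi_2$. The semismoothness statements of [2] were not needed, and we have not revisited them.

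The proofs of Props. 3.1, 3.3 and 4.1 use the $p$-norm only through Lemma 3.1. They therefore remain valid for any strictly convex norm $\nu$ on $\mathbb{R}^2$ that is continuously differentiable away from the origin and satisfies $\nu(1,0)=\nu(0,1)=1$. In Lemma 3.1(a), the constant $2^{1/p}$ becomes $\nu(1,1)<2$. In Lemma 3.1(b), the triangle inequality gives $|\nabla_a\nu|\le1$. If $\nabla_a\nu(z)=1$, convexity gives $\nu(z+(1,0))\ge\nu(z)+1$, and strict convexity then forces $z$ to be a positive multiple of $(1,0)$. This covers, for example, the norms

$$\big(\theta(|a|^p+|b|^p)+(1-\theta)|a-b|^p\big)^{1/p},\qquad 0<\theta\le1,\quad p>1,$$

used by Hu, Huang and Chen [8].
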